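\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\bF}{\mathbf F}
\newcommand{\MSE}{\mathsf{MSE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Single-Letter Dimension--Error Tradeoff for Aggregated Universal Features with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge nodes send block averages of local features to a center node, which receives their sum in Gaussian noise and alone holds side information. How accurately can every task be estimated with a given number of features? We answer this for smooth identifiable models, without assuming weak dependence, when the features are fixed as the block length grows and may be combined across independent blocks. Among codes that estimate all smooth tasks at the parametric rate, the optimal tradeoff between dimension and mean-squared error has an exact single-letter form. It holds for arbitrary estimators and for all tasks at once. It resembles the Wyner--Ziv formula, with an effective dimension in place of mutual information. The main tool is a one-shot inequality: on average, a Gaussian sketch with five more rows than the effective dimension is at least as accurate as a noisy observation of all the features. For conditionally independent nodes on separate links, we determine the tradeoff to within $m$ features per node, where $m$ is the dimension of the parameter. For affine estimators, we obtain an exact formula at every block length and for every joint distribution.
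\end{abstract}

\section{Introduction}

In many sensing networks, a node can report only a few averaged statistics of its observations. The center node combines the reports with side information $S$ to estimate a function $\psi$ of a latent parameter $Y$. The nodes know neither $S$ nor $\psi$, so one set of features has to serve every value of the side information and every task.

Yuan, Tang and Huang \cite{yuan} studied this problem using feature geometry \cite{xuzheng,xuhuang}. For dependence of a small order $\epsilon$, they showed that the modes of the conditional-additive component of the canonical dependence kernel (CDK) are optimal for all tasks to leading order, provided that all modes are sent. Two questions remain. First, their expansion describes block lengths $N$ with $N\epsilon^2$ small, where the data only slightly change the prior. It does not cover accurate estimation of $Y$. Second, they compute the loss caused by discarding modes, but not the best performance that a limited budget allows.

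Earlier work answers neighboring questions. With unlimited dimension, averaged features give the Fisher information of the marginal types \cite{hanamari}. With a limited dimension and a known covariance, conditional and distributed Karhunen--Lo\`eve transforms apply \cite{gastpar,goela}. When the geometry of the signal is unknown to the encoder, the number of measurements needed for stable recovery is known for discrete-continuous priors \cite{wuverdu}, and low-noise thresholds are known for Gaussian mixtures with side information \cite{renna}. Scalar coordinates that are switched on at random are the subject of analog frame coding \cite{haikin}. To our knowledge, the optimal error above the threshold has not been characterized for general models.

This paper gives such a characterization. We consider the summed reception used in \cite{yuan}, and we allow one transmission to serve several independent blocks. A test channel observes arbitrarily many additive features of one block in unit Gaussian noise, and it is charged its effective dimension. For smooth identifiable models and fixed features, as $N\to\infty$, the errors achievable with $d$ features per block are exactly those of test channels of mean cost $d$ (Theorem~\ref{thm:main}). Here we require every smooth task to have error $O(1/N)$. For a single block, the peak cost replaces the mean cost, up to five features and on average over a random sketch. Theorem~\ref{thm:links} treats conditionally independent nodes on separate links, to within $\dim Y$ features per node. Theorem~\ref{thm:affine} treats affine estimators at every $N$. For finite-dimensional feature spaces, we then identify the budgets needed for finite risk and for full efficiency, reduce the weakly dependent case to a convex program up to explicit losses, and solve a Gaussian fading model in closed form.

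Several ingredients are borrowed. The trace identity in our converse is a matrix form of the effective-bandwidth conservation law for linear multiuser receivers \cite{tsehanly,vat}. Gaussian sketching is known to act approximately like ridge regularization \cite{derezinski,lejeune}, and bounds that lose constant factors appear in \cite{frangella}. Our Lemma~\ref{lem:sketch} loses nothing in accuracy and only an additive constant in dimension. One case of its proof uses the least-squares argument of \cite{hmt}. Our estimator is the two-step method of moments \cite{hansen}, the lower bound uses standard localization \cite{vdv}, and global identifiability follows from a covering argument of the kind used in \cite{sauer,wuverdu}.

\section{System Model and Preliminaries}

\subsection{System Model}

There are $K$ edge nodes. Block $t$ has a state $\Omega_t=(Y_t,S_t)$, and the blocks are independent and identically distributed (i.i.d.). Given $\Omega_t$, the samples $X^K_{t,1},\dots,X^K_{t,N}$ are i.i.d.\ with law $P_{X^K|Y,S}$. Node $k$ observes their $k$th components and chooses its features from a linear space $\cA_k$ of square-integrable functions of $x^{(k)}$. The additive space is $\cA=\cA_1+\dots+\cA_K$.

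A \emph{code} consists of integers $\ell,M$ and maps $f_1,\dots,f_\ell\in\cA^M$. The center knows $S^\ell=(S_1,\dots,S_\ell)$ and receives
\begin{equation}\label{eq:V}
V=\sum_{t=1}^{\ell}\frac1{\sqrt N}\sum_{i=1}^N f_t(X^K_{t,i})+Z,\qquad Z\sim\cN(0,I_M),
\end{equation}
where $Z$ is independent of the data. Each node forms its share of this sum locally and sends $M$ numbers. The \emph{rate} is $M/\ell$ features per block. For a task $\psi(y,s)$, the mean-squared error is
\[
\MSE_\psi=\frac1\ell\sum_{t=1}^\ell\E\Var\bigl(\psi(\Omega_t)\mid V,S^\ell\bigr).
\]

\textit{Remark:} For $\ell=1$, \eqref{eq:V} is the aggregate of \cite{yuan}, rescaled and observed in noise. There is no power constraint, so scaling the features makes $Z$ as small as desired relative to the sampling noise. Its role is to prevent a single real number from encoding a whole histogram.

\subsection{Smooth Models and Universal Codes}

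For $f\in\cA^n$ and $\omega=(y,s)$, define
\[
\mu_f(\omega)=\E[f\mid\omega],\quad \Lambda_f(\omega)=\Cov(f\mid\omega),\quad J_f=\partial_y\mu_f,\quad F_f=J_f^\T(I+\Lambda_f)^{-1}J_f .
\]
Call $f$ \emph{separating} if, for some $\eta>0$, we have $|\mu_f(y,s)-\mu_f(y',s)|\ge\eta|y-y'|$ for all $y,y',s$. Except in Theorem~\ref{thm:affine}, we assume the following.
\begin{itemize}
\item[(A1)] $Y$ lies in a compact convex set $\cY\subset\R^m$ and has a conditional Lebesgue density given $S$.
\item[(A2)] For every $n$ and $f\in\cA^n$, the mean $\mu_f$ is twice continuously differentiable in $y$, with first and second derivatives bounded uniformly in $\omega$. Moreover, $\Lambda_f$ is continuous in $y$, and $\sup_\omega\E[|f|^4\mid\omega]<\infty$.
\item[(A3)] Some $\phi_0\in\cA^{n_0}$ is separating.
\end{itemize}
Condition (A2) holds for all features when the alphabets of $X^K$ and $S$ are finite and the probabilities are twice continuously differentiable. Condition (A3) says that the local means determine $Y$ stably once $S$ is known. The nodes may be arbitrarily dependent.

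A \emph{task} is a bounded function $\psi(y,s)$ that is continuously differentiable in $y$, normalized so that its gradient in $y$ satisfies $|\nabla\psi|\le1$. For a code that does not depend on $N$, the \emph{risk} is
\[
R_\psi=\liminf_{N\to\infty}N\cdot\MSE_\psi .
\]
The code is \emph{universal} if $R_\psi<\infty$ for every task. For the codes we construct, the lower limit is a limit.

\subsection{Effective Dimension}

For $\Sigma\succeq0$, let $\df(\Sigma)=\tr[\Sigma(I+\Sigma)^{-1}]$, the effective degrees of freedom of ridge regression. This function is increasing in the positive semidefinite order and additive over diagonal blocks. It is at most $\tr\Sigma$ and at most the size of $\Sigma$. The Woodbury identity gives, for $\tau>0$,
\begin{equation}\label{eq:woodbury}
\df(\Lambda_f+\tau J_fJ_f^\T)=\df(\Lambda_f)+\tr\bigl[(\tau^{-1}I+F_f)^{-1}J_f^\T(I+\Lambda_f)^{-2}J_f\bigr]\le\df(\Lambda_f)+m .
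\end{equation}

\begin{definition}
Where $F_f(\omega)\succ0$, the \emph{effective dimension} of $f$ is the increasing limit of \eqref{eq:woodbury} as $\tau\to\infty$:
\begin{equation}\label{eq:e}
e_f=\df(\Lambda_f)+\tr\bigl[F_f^{-1}J_f^\T(I+\Lambda_f)^{-2}J_f\bigr].
\end{equation}
A \emph{design} is a random map $f=B\phi$, where $\phi\in\cA^n$ is fixed, $n$ is arbitrary, and $B$ is a bounded random matrix independent of the state. It is \emph{admissible} if $F_f\succ0$ almost surely and $\E\tr F_f^{-1}<\infty$. Its \emph{distortion} is
\[
D_\psi(f)=\E\bigl[\nabla\psi^\T F_f^{-1}\nabla\psi\bigr].
\]
Expectations are over $B$ and a single state $\Omega$.
\end{definition}

The randomness of $B$ represents time sharing. Since $\df(\tau J_fJ_f^\T)\to m$ when $J_f$ has rank $m$,
\begin{equation}\label{eq:ebounds}
\max\{m,\df(\Lambda_f)\}\le e_f\le m+\df(\Lambda_f).
\end{equation}
All moments are conditional on $S$. In particular, a shift of the feature means that is caused by $S$ alone costs nothing.

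\section{Estimation, Dimension Accounting and Gaussian Sketches}

We first compute the risk of a given code. We then give the two facts that relate actual dimension to effective dimension.

\subsection{Estimation with a Given Code}

Fix a code and states $(y,s)=(y_t,s_t)_{t\le\ell}$, and put
\[
\mu=\sum_t\mu_{f_t}(\omega_t),\quad \Lambda=\sum_t\Lambda_{f_t}(\omega_t),\quad J=[J_{f_1}(\omega_1),\dots,J_{f_\ell}(\omega_\ell)],\quad \bF=J^\T(I+\Lambda)^{-1}J .
\]
We index the $m\times m$ blocks of $\bF$ by $t$. The associated \emph{local Gaussian model} observes $J\Theta+\xi$, with independent $\Theta\sim\cN(0,\tau I_{m\ell})$ and $\xi\sim\cN(0,I+\Lambda)$. The posterior covariance of $\Theta$ in this model is $(\tau^{-1}I+\bF)^{-1}$.

Call the code \emph{stable} if $\E[L^{-2}]<\infty$, where
\[
L(y,s)=\inf_{y'\in\cY^\ell,\;y'\ne y}\frac{|\mu(y',s)-\mu(y,s)|}{|y'-y|}.
\]
The next lemma is proved in Appendix~\ref{app:risk}.

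\begin{lemma}\label{lem:risk}
For a universal code, $\bF\succ0$ almost surely, $\E\tr\bF^{-1}<\infty$, and every task satisfies
\begin{equation}\label{eq:risk}
R_\psi\ge\frac1\ell\sum_t\E\bigl[\nabla\psi(\Omega_t)^\T(\bF^{-1})_{tt}\nabla\psi(\Omega_t)\bigr].
\end{equation}
A stable code is universal, and for it $N\cdot\MSE_\psi$ converges to the right side of \eqref{eq:risk}. The limit is attained by $\psi(\hat Y_t,S_t)$, where $\hat Y$ does not depend on the task.
\end{lemma}

\subsection{Dimension Accounting}

Each block sees the other blocks as noise. After this noise is whitened, the effective dimensions of the blocks add up to at most the number of received coordinates.

\begin{lemma}\label{lem:count}
Let $\Sigma_1,\dots,\Sigma_\ell\succeq0$ be $M\times M$ matrices, and let $A_t=(I+\sum_{u\ne t}\Sigma_u)^{-1}$. Then
\[
\sum_t\df\bigl(A_t^{1/2}\Sigma_tA_t^{1/2}\bigr)\le M .
\]
\end{lemma}
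\begin{proof}
The matrix $A=(I+\sum_u\Sigma_u)^{-1}$ satisfies
\begin{equation}\label{eq:whiten}
A=A_t^{1/2}\bigl(I+A_t^{1/2}\Sigma_tA_t^{1/2}\bigr)^{-1}A_t^{1/2}.
\end{equation}
Hence the $t$th term is $\tr(\Sigma_tA)$, and the sum is $M-\tr A$.
\end{proof}

\subsection{Gaussian Sketches}

Conversely, effective dimension can be turned into actual dimension by a matrix that does not depend on the covariance. This matters because the covariance depends on the state, which the nodes do not know. A \emph{Gaussian matrix} has i.i.d.\ $\cN(0,1)$ entries.

\begin{lemma}\label{lem:sketch}
Let $(\Theta,U)$ be jointly Gaussian, with $U\in\R^n$ and $\Cov(U)=\Sigma$. Let $\lambda\ge1$ and
\[
M\ge\df(\Sigma/\lambda)+5 .
\]
Let $G$ be an $M\times n$ Gaussian matrix and $Z,Z'$ standard Gaussian vectors, independent of each other and of $(\Theta,U)$. Then
\[
\E_G\Cov(\Theta\mid GU+Z,\,G)\preceq\Cov(\Theta\mid U+\sqrt\lambda\,Z').
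\]
\end{lemma}

No condition is placed on $n$ or on the spectrum of $\Sigma$. The proof, in Appendix~\ref{app:sketch}, is an induction that deletes one row and one column of $G$ at a time. Appendix~\ref{app:code} deduces the following statement about codes.

\begin{proposition}\label{prop:code}
Let $f_1,\dots,f_\ell\in\cA^n$ be separating, and let $G_1,\dots,G_\ell$ be independent $M\times n$ Gaussian matrices with $M\ge m\ell+3$. Then the code $(G_tf_t)_{t\le\ell}$ is almost surely stable. For all states and all $\lambda\ge1$ such that $M\ge5+\sum_te_{f_t/\sqrt\lambda}(\omega_t)$, its matrix $\bF$ satisfies
\begin{equation}\label{eq:dom}
\E_G\,\bF^{-1}\preceq\lambda\diag\bigl(F_{f_1}(\omega_1)^{-1},\dots,F_{f_\ell}(\omega_\ell)^{-1}\bigr).
\end{equation}
\end{proposition}

\section{The Dimension--Error Tradeoff}

We now prove the single-letter characterization, extend it to two other settings, and evaluate it.

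\subsection{The Single-Letter Characterization}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] For every universal code of rate $d$, there is an admissible design $f$ with $\E e_f\le d$ and $D_\psi(f)\le R_\psi$ for all tasks. If $\ell=1$, then $f$ can be taken deterministic, with $e_f\le d$ almost surely.
\item[(b)] For every admissible design $f$ with $\E e_f<d$ and every $\delta>0$, there is a universal code of rate less than $d$ with $R_\psi\le D_\psi(f)+\delta$ for all tasks.
\item[(c)] Let $f$ be deterministic and separating, with $e_f+5\le M$ almost surely. For a Gaussian matrix $G$ with $M$ rows, the single-block code $Gf$ is almost surely universal, and $\E_GR_\psi\le D_\psi(f)$ for all tasks.
\end{itemize}
In particular, for every $d$ and every task,
\begin{equation}\label{eq:main}
\inf_{\substack{\text{universal codes}\\ \text{of rate}\,<\,d}}R_\psi\;=\inf_{\substack{f\text{ admissible}\\ \E e_f<d}}\E\bigl[\nabla\psi^\T F_f^{-1}\nabla\psi\bigr].
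\end{equation}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:count} to the matrices $\Sigma_t=(\Lambda_{f_t}+\tau J_{f_t}J_{f_t}^\T)(\Omega_t)$, and write $A_t^\tau$ for the resulting matrices. As $\tau\to\infty$, $A_t^\tau$ decreases to a limit $A_t^\infty$ between $0$ and $I$. Define
\[
g_t^\tau=(A_t^\tau)^{1/2}f_t,\qquad g_t=(A_t^\infty)^{1/2}f_t .
\]
These maps depend only on the states of the other blocks, so they are independent of $\Omega_t$.

In the local Gaussian model, $J_{f_t}\Theta_t$ is observed in independent noise of covariance $\Lambda_{f_t}+(A_t^\tau)^{-1}$. Therefore
\[
\bigl((\tau^{-1}I+\bF)^{-1}\bigr)_{tt}=\bigl(\tau^{-1}I+F_{g_t^\tau}(\Omega_t)\bigr)^{-1}.
\]
By Lemma~\ref{lem:risk}, $\bF\succ0$ almost surely. Letting $\tau\to\infty$ shows that $F_{g_t}(\Omega_t)\succ0$ and $F_{g_t}(\Omega_t)^{-1}=(\bF^{-1})_{tt}$.

The $t$th term in Lemma~\ref{lem:count} is \eqref{eq:woodbury} evaluated at $g_t^\tau$. Since $F_{g_t}\succ0$, it converges to $e_{g_t}(\Omega_t)$. Hence $\sum_te_{g_t}(\Omega_t)\le M$ almost surely.

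Let $f$ have the law of $g_T$, with $T$ uniform on $\{1,\dots,\ell\}$. Then $\E e_f\le M/\ell$, the design is admissible, and $D_\psi(f)$ equals the right side of \eqref{eq:risk}. If $\ell=1$, then $f=f_1$.

(b) Replace $f$ by $(f,\eta\phi_0)$. Adding observations can only increase $F_f$. By \eqref{eq:e} and bounded convergence, $\E e_f<d$ still holds for small $\eta>0$. We may therefore assume that every realization of $f$ is separating.

Choose $d'$ with $\E e_f<d'<d$, so that $d'>m$, and let $M=\lfloor d'\ell\rfloor$. Draw $f_1,\dots,f_\ell$ independently from the design and use the code of Proposition~\ref{prop:code}, which applies for large $\ell$. Let $\mathcal E$ be the event that $5+\sum_te_{f_t}(\Omega_t)\le M$. The summands are bounded and i.i.d., so
\[
\Pr(\mathcal E^c\mid f_t,\Omega_t)\le\delta_\ell
\]
for deterministic numbers $\delta_\ell\to0$. On $\mathcal E$, \eqref{eq:dom} holds with $\lambda=1$.

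To control $\mathcal E^c$, note that $\tr\Lambda_f$ is bounded by a constant $c$, so $e_{f/\sqrt\lambda}\le m+c/\lambda$. Fix $\lambda\ge1$ with $m+c/\lambda<d'$. For large $\ell$, \eqref{eq:dom} holds with this $\lambda$ for all states.

By Lemma~\ref{lem:risk}, almost every realization of the code has
\[
R_\psi=\E\bigl[\nabla\psi(\Omega)^\T C(\Omega)\nabla\psi(\Omega)\bigr],\qquad C(\omega)=\frac1\ell\sum_t\E\bigl[(\bF^{-1})_{tt}\mid\Omega_t=\omega\bigr].
\]
The two bounds above show that the mean $\bar C$ of $C$ over the random code satisfies
\[
\bar C(\omega)\preceq(1+\lambda\delta_\ell)\,\E_f\bigl[F_f(\omega)^{-1}\bigr].
\]
Fix a large $\ell$ with $\lambda\delta_\ell\,\E\tr F_f^{-1}\le\delta/2$.

Finally, concatenate $j$ independent realizations, using disjoint blocks and disjoint coordinates. The rate is unchanged, and $C$ is replaced by an average $C_j$ of $j$ i.i.d.\ copies. By the $L^1$ law of large numbers, $\E\|C_j(\omega)-\bar C(\omega)\|\to0$ for almost every $\omega$. This quantity is at most $2\tr\bar C(\omega)$, which is integrable. Thus, for large $j$, some realization has $\E_\Omega\|C_j-\bar C\|\le\delta/2$. Since $|\nabla\psi|\le1$, this one code satisfies the claim for all tasks.

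(c) By \eqref{eq:ebounds}, $M\ge m+5$. Apply Proposition~\ref{prop:code} with $\ell=\lambda=1$, and then Lemma~\ref{lem:risk}.
\end{proof}

An optimal system can thus be built in two stages. Each node computes a weighted list of features, which may be much longer than the budget, and all nodes then apply the same sketch. The sketch plays the role that binning plays in Wyner--Ziv coding \cite{wz}. It is chosen without knowledge of $S$, yet its size is determined by a quantity conditional on $S$.

\subsection{Separate Links and Finite Blocks}

Suppose that node $k$ has its own link, with $M_k$ coordinates and rate $d_k=M_k/\ell$, as in the design problem posed in \cite{yuan}. This is the case of \eqref{eq:V} in which the nodes use disjoint coordinates. Call a design \emph{local} if $f=(f^{(1)},\dots,f^{(K)})$, where the coordinates of $f^{(k)}$ lie in $\cA_k$. Write $\rho_k=\df(\Lambda_{f^{(k)}})$.

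\begin{theorem}\label{thm:links}
Assume (A1)--(A3), and let the nodes be conditionally independent given $(Y,S)$. Consider codes with separate links.
\begin{itemize}
\item[(a)] For every universal code with rates $d_k$, there is an admissible local design with $\E\rho_k\le d_k$ for all $k$ and $D_\psi(f)\le R_\psi$ for all tasks. If $\ell=1$, it can be taken deterministic, with $\rho_k\le d_k$.
\item[(b)] For every admissible local design with $\E\rho_k+m<d_k$ for all $k$, and every $\delta>0$, some universal code with rates less than $d_k$ has $R_\psi\le D_\psi(f)+\delta$ for all tasks.
\item[(c)] Let $f$ be deterministic, local and separating, with $\rho_k+m+5\le M_k$ almost surely for all $k$. Then independent Gaussian sketches of a single block give $\E_GR_\psi\le D_\psi(f)$ for all tasks.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $A_t=(I+\sum_{u\ne t}\Lambda_{f_u}(\Omega_u))^{-1}$ and $g_t=A_t^{1/2}f_t$. By conditional independence, these matrices are block diagonal over the nodes, so $g_t$ is local. Lemma~\ref{lem:count}, applied on link $k$, gives $\sum_t\df(\Lambda_{g_t^{(k)}}(\Omega_t))\le M_k$. By \eqref{eq:whiten}, $\bF_{tt}=F_{g_t}(\Omega_t)$. Since $(\bF^{-1})_{tt}\succeq(\bF_{tt})^{-1}$, Lemma~\ref{lem:risk} shows that the design $g_T$ has the required properties.

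(b), (c) Use an independent sketch on each link. Appendix~\ref{app:code} shows that the code is almost surely stable if $M_k\ge m\ell+3$ for all $k$. It also shows that \eqref{eq:dom} holds whenever
\begin{equation}\label{eq:linkcond}
M_k\ge5+m\ell+\sum_t\df\bigl(\Lambda_{f_t^{(k)}}(\omega_t)/\lambda\bigr)\quad\text{for all }k .
\end{equation}
This gives (c). For (b), write $\phi_0=\sum_k\phi_0^{(k)}$ and append $\eta\phi_0^{(k)}$ to $f^{(k)}$, which makes $f$ separating. The proof of Theorem~\ref{thm:main}(b) then applies, with $\mathcal E$ the event that \eqref{eq:linkcond} holds for $\lambda=1$.
\end{proof}

We return to summed reception, fix $N$, and drop (A1)--(A3). Restrict the center to estimators that are affine in $V$, with coefficients that depend arbitrarily on $S^\ell$. The estimator of \cite{yuan} has this form. Let $\MSE^{\rm aff}_\psi$ be the least block-averaged error of such estimators. Here a task is any square-integrable $\psi$ with $\Var(\psi\mid S)\le1$. Define
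\begin{gather*}
\Sigma_f=\E[\Lambda_f\mid S]+N\Cov(\mu_f\mid S),\qquad c_{\psi,f}=\sqrt N\Cov(\mu_f,\psi\mid S),\\
D^{\rm aff}_\psi(f)=\E\bigl[\Var(\psi\mid S)-c_{\psi,f}^\T(I+\Sigma_f)^{-1}c_{\psi,f}\bigr].
\end{gather*}

\begin{theorem}\label{thm:affine}
Fix any joint distribution and any $N$. For every code of rate $d$, some design has $\E\df(\Sigma_f)\le d$ and $D^{\rm aff}_\psi(f)=\MSE^{\rm aff}_\psi$ for all tasks. Conversely, if a design has $\E\df(\Sigma_f)<d$ and $\delta>0$, then some code of rate less than $d$ has $\MSE_\psi^{\rm aff}\le D_\psi^{\rm aff}(f)+\delta$ for all tasks.
\end{theorem}

\begin{proof}
Put $\Sigma_t=\Sigma_{f_t}(S_t)$. Given $S^\ell$, the covariance of $V$ is $I+\sum_t\Sigma_t$, and its covariance with $\psi(\Omega_t)$ is $c_{\psi,f_t}(S_t)$. By \eqref{eq:whiten}, the affine error in block $t$ equals that of the map $g_t=A_t^{1/2}f_t$, which is independent of $S_t$. Lemma~\ref{lem:count} bounds the cost of the design $g_T$ by $d$.

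For achievability, choose $d'$ between $\E\df(\Sigma_f)$ and $d$. Use the code $(G_tf_t)$, with i.i.d.\ draws $f_t$ and $M=\lfloor d'\ell\rfloor$. Affine errors depend only on second moments, so Lemma~\ref{lem:sketch} applies whenever $5+\sum_t\df(\Sigma_t)\le M$. This event has probability tending to one, and otherwise the conditional error is at most one. For large $\ell$, the error averaged over the random code is therefore at most $D_\psi^{\rm aff}(f)+\delta/2$ for all tasks.

Write $f=B\phi$ and $c=\Sigma_\phi^{-1/2}c_{\psi,\phi}$, using the pseudoinverse. Then $|c|\le1$. Each realization of the code has error $\E[\Var(\psi\mid S)-c^\T Q(S)c]$, where $0\preceq Q(s)\preceq I$ does not depend on the task. Concatenating independent realizations, as in Theorem~\ref{thm:main}(b), brings $Q$ within $\delta/2$ of its mean in $L^1$.
\end{proof}

The modal solution of \cite{yuan} corresponds to replacing $\Sigma_f$ by the unconditional covariance of $f$. With $\phi$ orthonormal and $P=B^\T(I+BB^\T)^{-1}B$, the cost becomes $\tr P$ and the error becomes affine in $P$. Summed over a conditionally orthonormal basis of tasks, the reduction in error is then maximized by the leading eigenvectors of $\E\Cov(\mu_\phi\mid S)$. These are the conditional-additive modes.

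\subsection{Universality Thresholds and Explicit Solutions}

We again assume (A1)--(A3) and summed reception. Let $\cA$ be finite dimensional, with basis $\phi$ modulo constants. Additive constants do not affect the risk, so we write every design as $B\phi$. For $a>0$, put
\[
P_a=aB^\T(I+aBB^\T)^{-1}B,\qquad\text{so that}\qquad 0\preceq P_a\prec I,\quad \tr P_a=\df(aBB^\T).
\]

Suppose first that $\Lambda_\phi\succeq\kappa I$ for all states, where $\kappa>0$. With an unlimited budget, the information is $F_*=J_\phi^\T\Lambda_\phi^{-1}J_\phi$ and the risk is $D_\psi^*=\E[\nabla\psi^\T F_*^{-1}\nabla\psi]$. The columns of $H=\Lambda_\phi^{-1}J_\phi F_*^{-1}$ are the coefficients of the efficient additive influence functions. Let $\sigma_1^2\ge\dots\ge\sigma_{r_*}^2>0$ be the nonzero eigenvalues of $\Gamma=\E[HH^\T]$.

\begin{corollary}\label{cor:thresholds}
Under these assumptions, universal codes exist at rates arbitrarily close to $m$ and at no rate below $m$. The infimum of the budgets under which $\sup_\psi(R_\psi-D_\psi^*)$ can be made arbitrarily small is $r_*$. For an integer $d$, every universal code of rate at most $d$ satisfies
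\[
\sum_{j=1}^m\bigl(R_{y_j}-D^*_{y_j}\bigr)\ge\kappa\sum_{i>d}\sigma_i^2 .
\]
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:ebounds} and Theorem~\ref{thm:main}, using $f=\eta\phi_0$ with $\eta\to0$.

Let $O$ have orthonormal columns spanning the range of $\Gamma$, and take $f=\alpha O^\T\phi$. The columns of $\Lambda_\phi^{-1}J_\phi$ lie in this range almost surely. Hence $F_f\succeq(1+\kappa^{-1}\alpha^{-2})^{-1}F_*$, while $e_f\le r_*$. Letting $\alpha\to\infty$ shows that every budget above $r_*$ suffices.

For the lower bound, let $h_j$ be the $j$th column of $H$, and let $f=B\phi$ be admissible. By the Gauss--Markov theorem, $(F_f^{-1})_{jj}$ is the minimum of $|w|^2+w^\T B\Lambda_\phi B^\T w$ subject to $J_\phi^\T(B^\T w-h_j)=0$. The constraint makes $B^\T w-h_j$ orthogonal to $\Lambda_\phi h_j$. Expanding the quadratic form and then dropping the constraint gives
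\[
(F_f^{-1}-F_*^{-1})_{jj}\ge\min_w\bigl\{|w|^2+\kappa|B^\T w-h_j|^2\bigr\}=\kappa\,h_j^\T(I-P_\kappa)h_j .
\]
Apply this to the design of Theorem~\ref{thm:main}(a). The matrix $P=\E P_\kappa$ has trace at most $d$ by \eqref{eq:ebounds}. Since $B$ is independent of the state, the total gap is at least $\kappa\tr[(I-P)\Gamma]$. For every real $d<r_*$, this is at least $\kappa(r_*-d)\sigma_{r_*}^2$. For integer $d$, Ky Fan's inequality gives the stated bound.
\end{proof}

Thus $r_*$ replaces the rank of the conditional-additive component as the budget for full efficiency. Formula \eqref{eq:main} describes the range between $m$ and $r_*$.

Next suppose that the CDK is uniformly bounded by $\epsilon<1$, that is, $|dP_{X^K|y,s}/dP_{X^K}-1|\le\epsilon$. Take $\phi$ centered and orthonormal under $P_{X^K}$, and define the convex function
\[
\Phi_\psi(P)=\E\bigl[\nabla\psi^\T(J_\phi^\T PJ_\phi)^{-1}\nabla\psi\bigr].
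\]

\begin{corollary}\label{cor:weak}
Under these assumptions, for every universal code of rate $d$ there is a matrix $0\preceq P\preceq I$ with $\tr P\le d$ and $R_\psi\ge(1-\epsilon)\Phi_\psi(P)$ for all tasks. Conversely, if $0\prec P\prec I$ and $M\ge\tr P+m+5$, then a Gaussian sketch of a single block with $M$ rows achieves $\E_GR_\psi\le(1+\epsilon)\Phi_\psi(P)$ for all tasks.
\end{corollary}

\begin{proof}
A variance is a minimum of second moments about constants. Hence $(1-\epsilon)I\preceq\Lambda_\phi\preceq(1+\epsilon)I$. With $a=1-\epsilon$, every admissible design has $F_f\preceq J_\phi^\T P_aJ_\phi/a$ and $e_f\ge\tr P_a$. Take $P=\E P_a$, and use Theorem~\ref{thm:main}(a) and the convexity of the matrix inverse.

For achievability, take $a=1+\epsilon$ and $B=[P(I-P)^{-1}/a]^{1/2}$. Then $f=B\phi$ is separating, $P_a=P$, $F_f\succeq J_\phi^\T PJ_\phi/a$, and $e_f\le\tr P+m$. Apply Theorem~\ref{thm:main}(c).
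\end{proof}

Even for small $\epsilon$, this convex program can be far from modal truncation. Let $X^K\in\{\pm1\}^K$ have conditional probabilities $2^{-K}(1+\epsilon y\,x^{(s)})$. Let $Y$ be uniform on $[-1,1]$ and independent of $S\in\{1,\dots,K\}$, whose probabilities are $\pi_1>\dots>\pi_K>0$. The leading $d<K$ modes are $x^{(1)},\dots,x^{(d)}$. They say nothing about $Y$ when $S>d$, so the error does not vanish as $N\to\infty$. In contrast, $\Phi_y(P)=\epsilon^{-2}\sum_s\pi_s/P_{ss}$ is minimized by giving every mode a positive share of the budget.

Finally, we evaluate \eqref{eq:main} for a fading model in which only the center knows the channel gains.

\begin{corollary}\label{cor:fading}
Let $m=1$, $K\ge2$ and $X^K=YS+W$. Here $S$ is uniform on the unit sphere of $\R^K$, $W$ is standard Gaussian, and $Y,S,W$ are independent. Let each $\cA_k$ consist of the linear functions of $x^{(k)}$. For $1<d\le K$, the infimum of $R_y$ over universal codes of rate less than $d$ is
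\[
\frac{K-1}{d-1}.
\]
A single-block code with $d<K$ features has $R_y=\infty$ if $d\le2$, and $R_y\ge(K-2)/(d-2)$ if $d\ge3$.
\end{corollary}

\begin{proof}
Take $\phi=x^K$ and write $P=P_1$ for an admissible design. Then
\[
F_f=S^\T PS,\qquad e_f-1=\tr P-\frac{S^\T P^2S}{S^\T PS}.
\]
Let $S'$ be a uniform unit vector orthogonal to $S$. Let $\Delta$ be the determinant of the quadratic form $P$ restricted to the plane spanned by $S$ and $S'$. Averaging over $S'$ gives
\[
(K-1)\,\E_{S'}\Delta=(S^\T PS)\tr P-S^\T P^2S .
\]
Given the plane, $S$ is uniform on its unit circle, where $1/(S^\T PS)$ has mean $\Delta^{-1/2}$. Consequently
\[
D_y(f)=\E\Delta^{-1/2},\qquad \E e_f-1=(K-1)\,\E\Delta^{1/2}.
\]
By the Cauchy--Schwarz inequality, $D_y(f)(\E e_f-1)\ge K-1$. Equality holds for $P=\eta I$ with $0<\eta<1$, so \eqref{eq:main} gives the first claim.

For a single block, $P$ is dominated by a projection of rank $d$. Hence $S^\T PS$ is at most a $\mathrm{Beta}(d/2,(K-d)/2)$ variable. The inverse of this variable has mean $(K-2)/(d-2)$ for $d\ge3$ and infinite mean otherwise. The bound \eqref{eq:lowertau} below, which holds for every code, completes the proof.
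\end{proof}

In this model, combining independent blocks strictly reduces the risk at every integer budget $2\le d<K$.

\section{Conclusion}

For summed reception, smooth identifiable models and long blocks, the risks of universal codes are characterized exactly by a one-block problem whose cost is an effective dimension. Gaussian sketches of weighted features approach the optimum for all tasks at once. Similar formulas hold exactly for affine estimators at every block length, and to within $m$ features per node for conditionally independent nodes on separate links. We have not settled separate links with dependent nodes, or nonlinear estimators at finite block length. We also give no efficient algorithm for the general optimization in \eqref{eq:main}.

\appendices

\section{Proof of Lemma~\ref{lem:risk}}\label{app:risk}

Given the states, write $V=\sqrt N\mu(y,s)+\xi_N$. By (A2), $\xi_N$ has mean zero, covariance $I+\Lambda$, and uniformly bounded fourth moments. Along any sequence of parameters converging to $y$, with $s$ fixed, its law converges to $\cN(0,I+\Lambda(y,s))$ in total variation. Indeed, Lyapunov's theorem gives weak convergence of $\xi_N-Z$. Convolution with the law of $Z$ gives pointwise convergence of densities, and Scheff\'e's lemma applies.

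\emph{Lower bound.} Write $Y$ for $(Y_1,\dots,Y_\ell)$, and let $\Theta\sim\cN(0,\tau I)$ be independent of the states. Put $Y'=Y+\Theta/\sqrt N$ if this point lies in $\cY^\ell$, and $Y'=Y$ otherwise. By (A1), $Y$ is almost surely an interior point. By continuity of translation in $L^1$, the law of $(Y',S^\ell)$ converges in total variation to that of $(Y,S^\ell)$.

Consider the bounded loss $\min\{N(\hat\psi-\psi)^2,c\}$ in block $t$. Replacing the parameter $Y$ by $Y'$ changes its expectation by $o(1)$, uniformly over estimators. Revealing $Y$ to the estimator can then only reduce the optimal expected loss.

Fix an interior point $Y=y$, and fix $S^\ell=s$. The joint law of $\Theta$ and $V-\sqrt N\mu(y,s)$ converges in total variation to the local Gaussian model. Also,
\[
\sqrt N\bigl(\psi(Y'_t,s_t)-\psi(y_t,s_t)\bigr)\to\nabla\psi(\omega_t)^\T\Theta_t .
\]
The conditional expected loss therefore has lower limit at least the Bayes risk in that model. Since the posterior is Gaussian, this risk is $\E\min\{\zeta^2,c\}$, where $\zeta$ is centered Gaussian with the posterior variance of $\nabla\psi^\T\Theta_t$. Apply Fatou's lemma, let $c\to\infty$, and average over $t$. For every code and every $\tau$, this gives
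\begin{equation}\label{eq:lowertau}
R_\psi\ge\frac1\ell\sum_t\E\bigl[\nabla\psi(\Omega_t)^\T\bigl((\tau^{-1}I+\bF)^{-1}\bigr)_{tt}\nabla\psi(\Omega_t)\bigr].
\end{equation}
Let $\tau\to\infty$ and use monotone convergence. For a universal code, the tasks $\psi=y_j$ show that $\bF\succ0$ almost surely and that $\E\tr\bF^{-1}<\infty$. Inequality \eqref{eq:risk} follows.

\emph{Upper bound.} Let $\tilde y$ minimize $|V-\sqrt N\mu(\cdot,s)|$ over $\cY^\ell$. Let $\hat y$ minimize the same residual in the quadratic norm with matrix $\tilde A=(I+\Lambda(\tilde y,s))^{-1}$. Since $\Lambda$ is bounded, the two norms are uniformly equivalent. Comparing each minimizer with the true parameter gives
\begin{equation}\label{eq:envelope}
\sqrt N|\tilde y-y|+\sqrt N|\hat y-y|\le c\,|\xi_N|/L(y,s),
\end{equation}
where $c$ depends only on the code.

Fix an interior $y$ with $L(y,s)>0$, so that $J$ is injective. By \eqref{eq:envelope}, both estimators are consistent. With probability tending to one, $\hat y$ is interior and satisfies $J(\hat y,s)^\T\tilde A\,(V-\sqrt N\mu(\hat y,s))=0$. A Taylor expansion gives
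\[
\sqrt N(\hat y-y)=\bF^{-1}J^\T(I+\Lambda)^{-1}\xi_N+o_P(1),
\]
which converges in law to $\cN(0,\bF^{-1})$. By \eqref{eq:envelope} and the fourth-moment bound, $N|\hat y-y|^2$ is uniformly integrable. Thus $N$ times the conditional mean-squared error of $\psi(\hat y_t,s_t)$ converges to $\nabla\psi^\T(\bF^{-1})_{tt}\nabla\psi$. It is also at most a constant times $L^{-2}$. For a stable code, dominated convergence over the states completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}

Write $\Theta=BU+\Theta'$, with $\Theta'$ independent of $U$. Each conditional covariance in the lemma equals $\Cov(\Theta')+B\Cov(U\mid\cdot)B^\T$, so it suffices to treat $\Theta=U$. By rotational invariance and restriction to the range of $\Sigma$, we may assume that $U$ is centered and $\Sigma=\diag(\sigma_1,\dots,\sigma_n)\succ0$.

For $b>0$ and a Gaussian matrix $G$ with $h$ rows, define
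\[
C=\Cov(U\mid GU+\sqrt b\,Z,\,G)=(\Sigma^{-1}+G^\T G/b)^{-1},\qquad T_h(\Sigma,b)=b+\E\tr C .
\]
We allow $n=0$, in which case $T_h=b$. The function $T_h$ is increasing in $b$, and $T_h(\Sigma,b)=\lambda T_h(\Sigma/\lambda,b/\lambda)$. The matrix $\E C$ is diagonal, because the law of $G$ is unchanged when a column changes sign.

\emph{Step 1: deleting a row and a column.} Let $g_i$ be the $i$th column of $G$, and let the subscript $-i$ denote deletion of coordinate $i$. Treating the other coordinates as noise gives
\[
C_{ii}=(\sigma_i^{-1}+\gamma_i)^{-1},\qquad\gamma_i=g_i^\T Q^{-1}g_i,\qquad Q=bI+G_{-i}\Sigma_{-i}G_{-i}^\T .
\]
The matrix $Q$ is independent of $g_i$, and its law is rotationally invariant. Hence $\gamma_i$ has the law of $|g_i|^2(Q^{-1})_{11}$, with independent factors.

The number $1/(Q^{-1})_{11}$ is the conditional variance of the first coordinate of $G_{-i}U_{-i}+\sqrt b\,Z$ given the other $h-1$ coordinates. It equals $b+r^\T C'r$. Here $r^\T$ is the first row of $G_{-i}$, and $C'$ is the posterior covariance of $U_{-i}$ from the other rows. Since $r$ is independent of $C'$, its mean is $T_{h-1}(\Sigma_{-i},b)$. For $h\ge3$, we have $\E|g_i|^{-2}=1/(h-2)$, and so
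\[
\E\gamma_i^{-1}=\frac{T_{h-1}(\Sigma_{-i},b)}{h-2}.
\]
The function $x\mapsto\sigma_ix/(\sigma_i+x)$ is concave and increasing, and it equals $C_{ii}$ at $x=\gamma_i^{-1}$. Jensen's inequality therefore gives, for every $\lambda>0$,
\begin{equation}\label{eq:step}
T_{h-1}(\Sigma_{-i}/\lambda,\,b/\lambda)\le h-2\quad\Longrightarrow\quad\E C_{ii}\le\frac{\sigma_i\lambda}{\sigma_i+\lambda}.
\end{equation}

\emph{Step 2: a trace bound.} We prove by induction on $h$ that, for all $\Sigma$ and all $b>0$,
\begin{equation}\label{eq:claim}
\df(\Sigma)+b+3\le h\quad\Longrightarrow\quad T_h(\Sigma,b)\le h-1 .
\end{equation}
The statement is vacuous for $h\le3$. For $h\ge4$, we may increase $b$ until $\df(\Sigma)+b+3=h$. Put
\[
p_i=\frac{\sigma_i}{1+\sigma_i},\qquad q_i=1-p_i,\qquad v=\sum_ip_iq_i,\qquad u=b+v .
\]

\emph{Case $u<1$.} Let $\mathcal I=\{i:\sigma_i>1\}$, $j=|\mathcal I|$, and $w=b+\sum_{i\notin\mathcal I}\sigma_i$. For $i\in\mathcal I$ we have $1-p_i\le2p_iq_i$. For $i\notin\mathcal I$ we have $\sigma_i-p_i=p_i^2/q_i\le2p_iq_i$. Hence
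\[
w+j\le b+\df(\Sigma)+2v\le h-1 .
\]
In particular, $h-j-1\ge w>0$. Estimate the coordinates in $\mathcal I$ by least squares on the columns $G_{\mathcal I}$, and estimate the others by zero. The inverse Wishart mean is $\E\tr(G_{\mathcal I}^\T G_{\mathcal I})^{-1}=j/(h-j-1)$. Since the posterior mean does at least as well as this estimator,
\[
T_h(\Sigma,b)\le w+\frac{wj}{h-j-1}=\frac{w(h-1)}{h-j-1}\le h-1 .
\]

\emph{Case $u\ge1$.} Since $q_i+p_iq_i=1-p_i^2<u$, we can define $\lambda_i>1$ by
\[
1-\frac1{\lambda_i}=\frac{q_i}{u-p_iq_i}.
\]
For every index $j$ and every $\lambda\ge1$,
\[
p_j-\frac{\sigma_j}{\sigma_j+\lambda}=\frac{p_jq_j(\lambda-1)}{p_j+\lambda q_j}\ge p_jq_j\Bigl(1-\frac1\lambda\Bigr).
\]
Summing over $j\ne i$ gives
\[
\df(\Sigma_{-i}/\lambda_i)+\frac b{\lambda_i}\le\df(\Sigma)+b-p_i-(u-p_iq_i)\Bigl(1-\frac1{\lambda_i}\Bigr)=\df(\Sigma)+b-1=h-4 .
\]
The induction hypothesis for $h-1$ rows now gives the left side of \eqref{eq:step} with $\lambda=\lambda_i$. Therefore
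\[
\E C_{ii}-p_i\le\frac{\sigma_i\lambda_i}{\sigma_i+\lambda_i}-p_i=\frac{p_i^2(\lambda_i-1)}{1+q_i(\lambda_i-1)}=\frac{p_i^2q_i}{u-2p_iq_i}\le\frac{2p_iq_i}{u}.
\]
The last step uses $2p_iq_i\le1/2\le u/2$. Summing over $i$ yields
\[
T_h(\Sigma,b)\le b+\df(\Sigma)+2v/u\le h-1 .
\]
This proves \eqref{eq:claim}.

\emph{Step 3: conclusion.} Take $h=M$ and $b=1$. The hypotheses of the lemma give $\df(\Sigma_{-i}/\lambda)+1/\lambda+3\le M-1$. By \eqref{eq:claim} and \eqref{eq:step}, $\E C_{ii}\le\sigma_i\lambda/(\sigma_i+\lambda)$ for every $i$. These bounds are the entries of the diagonal matrix $\Cov(U\mid U+\sqrt\lambda\,Z')$. Since $\E C$ is also diagonal, the lemma follows. \hfill$\square$

\section{Proof of Proposition~\ref{prop:code}}\label{app:code}

Let $G=[G_1,\dots,G_\ell]$, and let $\nu(y,s)$ stack the means $\mu_{f_t}(\omega_t)$. The mean map of the code is $G\nu$.

\emph{Stability.} Fix $(y,s)$. For a unit vector $\theta$ and $\varrho>0$ with $y+\varrho\theta\in\cY^\ell$, consider the normalized chord
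\[
z(\varrho,\theta)=\frac{\nu(y+\varrho\theta,s)-\nu(y,s)}{\varrho}=\int_0^1\partial_y\nu(y+a\varrho\theta,s)\,\theta\,da .
\]
Then $L(y,s)=\inf|Gz|$. The maps $f_t$ are separating, so $|z|\ge\eta$ for some $\eta>0$. By (A2) and the convexity of $\cY$, $z$ is Lipschitz in $(\varrho,\theta)$. These parameters range over a subset of a bounded interval times a sphere of dimension $m\ell-1$. Thus, for $0<\alpha<1$, the set of chords contains an $\alpha$-net of size at most $c\,\alpha^{-m\ell}$. The constants $c$ here and below do not depend on the states.

Let $0<\delta<1$ and $R=\delta^{-1/(2m\ell)}$, and take $\alpha=\delta/R$. If $L<\delta$ and $\|G\|\le R$, then some net point satisfies $|Gz|\le2\delta$. For each net point, this has probability at most $c\,\delta^M$. Since $M\ge m\ell+3$ and $\|G\|$ has moments of all orders,
\[
\Pr(L<\delta)\le\Pr(\|G\|>R)+c\,(R/\delta)^{m\ell}\delta^M\le c\,\delta^{5/2}.
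\]
Hence $\E_GL^{-2}$ is bounded uniformly in the states. By Fubini's theorem, the code is almost surely stable.

\emph{Domination.} Let $\bar J$ and $\bar\Lambda$ be block diagonal, with blocks $J_{f_t}(\omega_t)$ and $\Lambda_{f_t}(\omega_t)$. Let $U=\bar J\Theta+\bar\xi$, with independent $\Theta\sim\cN(0,\tau I)$ and $\bar\xi\sim\cN(0,\bar\Lambda)$. Then $GU+Z$ is the observation in the local Gaussian model of the code. For every $\tau$,
\[
\df(\Cov(U)/\lambda)\le\sum_te_{f_t/\sqrt\lambda}(\omega_t)\le M-5 .
\]
Lemma~\ref{lem:sketch} therefore gives
\[
\E_G(\tau^{-1}I+\bF)^{-1}\preceq\bigl(\tau^{-1}I+\bar J^\T(\lambda I+\bar\Lambda)^{-1}\bar J\bigr)^{-1}\preceq\lambda\bigl(\bar J^\T(I+\bar\Lambda)^{-1}\bar J\bigr)^{-1}.
\]
Letting $\tau\to\infty$ proves \eqref{eq:dom}. \hfill$\square$

\emph{Separate links.} In Theorem~\ref{thm:links}, $G$ is block diagonal over the nodes, with independent Gaussian blocks $G^{(k)}$. Each chord has a component $z^{(k)}$ of norm at least $\eta/\sqrt K$, so $\Pr(|Gz|\le2\delta)\le c\,\delta^{\min_kM_k}$. The rest of the stability argument is unchanged.

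For domination, split $U$ into its node components $U^{(k)}$. Replace the observations $G^{(k)}U^{(k)}+Z^{(k)}$ by $U^{(k)}+\sqrt\lambda\,Z'^{(k)}$, one node at a time. Given the matrices and observations of the other nodes, $(\Theta,U^{(k)})$ is Gaussian, and the conditional covariance of $U^{(k)}$ is at most its unconditional covariance. By \eqref{eq:woodbury} and \eqref{eq:linkcond}, Lemma~\ref{lem:sketch} applies to this conditional law. Each replacement therefore can only increase the expected posterior covariance of $\Theta$. After $K$ replacements we obtain the last display, and hence \eqref{eq:dom}.

\begin{thebibliography}{99}
\bibitem{yuan} X. Yuan, D. Tang, and S.-L. Huang, ``Universal distributed feature extraction complementary to side information via H-score,'' arXiv:2610.16707, 2026.
\bibitem{xuzheng} X. Xu and L. Zheng, ``Neural feature learning in function space,'' \emph{J. Mach. Learn. Res.}, vol. 25, no. 142, pp. 1--76, 2024.
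\bibitem{xuhuang} X. Xu and S.-L. Huang, ``An information theoretic framework for distributed learning algorithms,'' in \emph{Proc. IEEE ISIT}, 2021, pp. 314--319.
\bibitem{hanamari} T. S. Han and S. Amari, ``Statistical inference under multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 6, pp. 2300--2324, 1998.
\bibitem{gastpar} M. Gastpar, P. L. Dragotti, and M. Vetterli, ``The distributed Karhunen--Lo\`eve transform,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 12, 2006.
\bibitem{goela} N. Goela and M. Gastpar, ``Reduced-dimension linear transform coding of correlated signals in networks,'' arXiv:1202.6299, 2012.
\bibitem{wuverdu} Y. Wu and S. Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 10, 2012.
\bibitem{renna} F. Renna \emph{et al.}, ``Classification and reconstruction of high-dimensional signals from low-dimensional features in the presence of side information,'' arXiv:1412.0614, 2014.
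\bibitem{haikin} M. Haikin, M. Gavish, D. G. Mixon, and R. Zamir, ``Asymptotic frame theory for analog coding,'' arXiv:2108.12618, 2021.
\bibitem{tsehanly} D. N. C. Tse and S. V. Hanly, ``Linear multiuser receivers: Effective interference, effective bandwidth and user capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 2, 1999.
\bibitem{vat} P. Viswanath, V. Anantharam, and D. N. C. Tse, ``Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 6, 1999.
\bibitem{derezinski} M. Derezi\'nski, F. Liang, Z. Liao, and M. W. Mahoney, ``Precise expressions for random projections: Low-rank approximation and randomized Newton,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{lejeune} D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani, ``Asymptotics of the sketched pseudoinverse,'' \emph{SIAM J. Math. Data Sci.}, vol. 6, no. 1, 2024.
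\bibitem{frangella} Z. Frangella, J. A. Tropp, and M. Udell, ``Randomized Nystr\"om preconditioning,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 44, no. 2, 2023.
\bibitem{hmt} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol. 53, no. 2, 2011.
\bibitem{hansen} L. P. Hansen, ``Large sample properties of generalized method of moments estimators,'' \emph{Econometrica}, vol. 50, no. 4, 1982.
\bibitem{vdv} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{sauer} T. Sauer, J. A. Yorke, and M. Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol. 65, 1991.
\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, no. 1, 1976.
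\end{thebibliography}
\end{document}
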